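\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\1}{{\bm 1}}
\newcommand{\x}{{\bf x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\half}{\tfrac{1}{2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Online Boosting by Stopped Multiplicative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Beygelzimer, Kale and Luo that a weak online learner with edge $\gamma$ can be boosted to error rate $\epsilon$ with $O(\gamma^{-2}\ln(1/\epsilon))$ copies and near-optimal sample complexity. The proof uses a different booster. The weight of each example starts at $\epsilon$, is updated multiplicatively as the example visits the copies, and is frozen if it reaches $1$. The analysis consists of a telescoping sum, the bound $\ln(1+u)\ge u-u^2$, and one use of Markov's inequality. It also removes an additive $1/\gamma^2$ term from the excess loss. We complete the theorem by deriving both matching lower bounds from a single weak learner.
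\end{abstract}

\section{Introduction}

An online booster runs several copies of a learner that barely beats random guessing, and combines them into a learner that rarely errs. The examples arrive one at a time and may be chosen by an adversary. The two main costs are the number of copies and the number of examples needed before the error rate becomes small.

\citet{ChenLiLu12} showed that $O(\frac{1}{\epsilon\gamma^2})$ copies with edge $\gamma$ suffice for error rate $\epsilon$. \citet{BKL15} reduced this to $O(\frac{1}{\gamma^2}\ln\frac1\epsilon)$ under a weaker assumption, and showed that both costs of their algorithm are essentially optimal. That algorithm, Online BBM, adapts boost-by-majority \citep{Freund95}. Its analysis has three parts: a backward recursion whose solution is a family of binomial tail potentials, a Berry--Esseen estimate of the resulting weights, and a variance-sensitive martingale inequality to account for sampling.

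Later work has not, to our knowledge, given a simpler proof of this theorem. \citet{JungGoTe17} extend the potential method to multiclass prediction. \citet{BrukhimChHaMo20} give a short reduction to online convex optimization, but with gradient descent it needs $O(\frac{1}{\epsilon^2\gamma^2})$ copies. \citet{NoarovRo26} use a single weak learner, but require it to be a stronger oracle with a second-order regret bound.

We prove the theorem with an algorithm that needs none of the three parts above:
\begin{enumerate}
\itemsep1pt \parskip0pt \parsep0pt
\item the weight of an example is its own potential, so there is no recursion to solve;
\item the weights in use are below $1$ by construction, so there is nothing to estimate or normalize; and
\item the sampling error of all copies is bounded at once by Markov's inequality, applied to a product built from the update rule itself.
\end{enumerate}
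Table~\ref{tab:results} compares the bounds. Ours has no $1/\gamma^2$ term. On the other hand, our constant in the number of copies is larger, and the logarithmic factor multiplying $S/\gamma$ is $\ln\frac1\epsilon$ where Online BBM has its square root. Neither difference affects the theorem, which is stated up to such factors.

\begin{table}[t]
\caption{Bounds for error rate $\epsilon$, given a weak learner with edge $\gamma$ and excess loss $S$. The notation $\tilde O(\cdot)$ and $\tilde\Omega(\cdot)$ hides polylogarithmic factors.}
\label{tab:results}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Number of copies & Excess loss \\
\hline
Online BBM \citep{BKL15} & $O(\frac{1}{\gamma^2}\ln\frac1\epsilon)$ & $\tilde O(\frac S\gamma+\frac1{\gamma^2})$ \\
\hline
StopBoost (Section~\ref{subsec:upper}) & $O(\frac{1}{\gamma^2}\ln\frac1\epsilon)$ & $O(\frac S\gamma\ln\frac1\epsilon+\ln\frac1\delta)$ \\
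\hline
\end{tabular}
\end{center}
\end{table}

Our techniques have several precedents. Multiplicative example weights come from AdaBoost \citep{FreundSc97}. MadaBoost \citep{DomingoWa00} and SmoothBoost \citep{Servedio03} cap the weights, and SmoothBoost, on which \citet{ChenLiLu12} build, also shifts the margin as we do. Giving up on hard examples is a feature of boost-by-majority, and martingale boosting freezes examples at a boundary \citep{LongSe08}. Our update has the form of the Prod algorithm \citep{CesaBianchiMaSt07}, whose analysis uses the same logarithmic inequality. Stopping a gambler whose capital has grown by a factor $1/\epsilon$ is the argument of \citet{Ville39}; see also \citet{ShaferVo01}. The contribution here is to observe that this stopped capital, used directly as a sampling probability, gives an optimal online booster. The hard instance for the lower bounds is adapted from \citet{BKL15}.

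\section{Setup and Assumptions}\label{sec:setup}

We use the model of \citet{BKL15}. In round $t$ an adversary, who may look at the past, picks $(\x_t,y_t)\in\X\times\{-1,1\}$. The learner sees $\x_t$, outputs $\hat y_t\in\{-1,1\}$, and is then told $y_t$. Fix $\gamma\in(0,\half)$, $\delta\in(0,1)$ and $S>0$. A \emph{weak} online learner with edge $\gamma$ and excess loss $S$ guarantees, on every adaptively chosen sequence of $T$ examples, that with probability at least $1-\delta$
\begin{equation}\label{eq:weak}
\sum_{t=1}^T\1\{\hat y_t\ne y_t\}\le(\half-\gamma)T+S.
\end{equation}
The sequences may be restricted to an admissible family, such as those labeled by a target function. We will only apply \eqref{eq:weak} to subsequences of the booster's input.

A \emph{strong} online learner with error rate $\epsilon$ and excess loss $S'$ makes at most $\epsilon T+S'$ mistakes with high probability. Its \emph{sample complexity} is $S'/\epsilon$, the point after which its fraction of mistakes is $O(\epsilon)$. We take $\epsilon<\half$, since otherwise the weak learner is already strong. Our goal is the following result.

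\begin{theorem}[\citealp{BKL15}, Theorem 1]\label{thm:main}
For every $\epsilon$, a weak online learner with edge $\gamma$ and excess loss $S$ can be boosted to error rate $\epsilon$ using $O(\frac1{\gamma^2}\ln\frac1\epsilon)$ copies, with excess loss $\tilde O(\frac S\gamma+\frac1{\gamma^2})$ and hence sample complexity $\tilde O(\frac1\epsilon(\frac S\gamma+\frac1{\gamma^2}))$. When $S\ge\tilde\Omega(\frac1\gamma)$, the number of copies cannot be improved by more than a constant factor, nor the sample complexity by more than a polylogarithmic factor.
\end{theorem}

The first assertion follows from Theorem~\ref{thm:upper} below, and the second from Theorem~\ref{thm:lower}. In the second, $\gamma$ and $\epsilon$ are understood to be bounded away from $\half$. Some such condition is necessary, because one copy is enough when $\gamma+\epsilon\ge\half$.

A booster has black-box access to copies $\WL^1,\dots,\WL^N$ of the weak learner. In each round it obtains one prediction $\WL^i(\x_t)$ from each copy and makes its own prediction. It then passes $(\x_t,y_t)$ to some of the copies for training. Write
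\[
z_t^i=y_t\WL^i(\x_t)\in\{-1,1\},\qquad b_t^i=\1\{(\x_t,y_t)\text{ is passed to }\WL^i\}.
\]
Our booster chooses $b_t^i$ without looking at $\WL^i(\x_t)$, so the examples passed to $\WL^i$ form an adaptively chosen sequence. The mistake indicator of $\WL^i$ is $(1-z_t^i)/2$. For that sequence, \eqref{eq:weak} therefore says that with probability at least $1-\delta$,
\begin{equation}\label{eq:passed}
\sum_{t=1}^T b_t^i\,(2\gamma-z_t^i)\le 2S.
\end{equation}
This is our only use of the weak learning assumption.\footnote{As in \citet[Appendix A]{BKL15}, the guarantee is applied to a sequence whose length is also adaptive. If \eqref{eq:weak} is assumed only for lengths fixed in advance, a union bound over the possible lengths gives \eqref{eq:passed} with failure probability $T\delta$, and nothing else changes. The weak learner in our lower bound satisfies \eqref{eq:weak} under either reading.}

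\section{A Simple Optimal Algorithm}

We first describe and analyze the booster, and then show that its two costs cannot be substantially reduced.

\subsection{Stopped Multiplicative Weights}\label{subsec:upper}

Think of each example as a gambler who starts with capital $\epsilon$ and bets against $\WL^1,\dots,\WL^N$ in turn. The return per unit of capital against $\WL^i$ is
\[
g_t^i=\tfrac\gamma3\,(\gamma-z_t^i).
\]
The gambler stops on reaching capital $1$. Until then, the capital serves as the probability of passing the example to the next copy. The booster, which we call StopBoost, predicts by majority vote with ties broken arbitrarily; see Algorithm~\ref{alg:stop}.

\begin{algorithm}[ht]
\caption{StopBoost}
\label{alg:stop}
\begin{algorithmic}[1]
\STATE Start $N=\lceil\frac{12}{\gamma^2}\ln\frac1\epsilon\rceil$ copies of the weak learner.
\FOR{$t=1$ {\bfseries to} $T$}
  \STATE Given $\x_t$, output $\hat y_t=\sign(\sum_{i=1}^N\WL^i(\x_t))$ and observe $y_t$.
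  \STATE Let $w_t^0=\epsilon$.
  \FOR{$i=1$ {\bfseries to} $N$}
    \STATE Let $p_t^i=w_t^{i-1}$ if $w_t^{i-1}<1$, and $p_t^i=0$ otherwise.
    \STATE Toss a fresh coin $b_t^i$ with $\Pr[b_t^i=1]=p_t^i$. If $b_t^i=1$, train $\WL^i$ on $(\x_t,y_t)$.
    \STATE Let $w_t^i=w_t^{i-1}+p_t^i\,g_t^i$.
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We will show that every mistake of the booster makes a gambler rich, while the gamblers together can win very little from weak learners that have an edge.

Since $\gamma<\half$, we have $|g_t^i|\le\frac\gamma2<\frac14$. In particular all weights are positive and $p_t^i\in[0,1)$. Applying the inequality $\ln(1+u)\ge u-u^2$, valid for $|u|\le\half$, to $u=\pm g_t^i$ gives
\begin{align}
\ln(1+g_t^i)&\ \ge\ g_t^i-\tfrac{\gamma^2}4\ =\ \tfrac{\gamma^2}{12}-\tfrac\gamma3z_t^i,\label{eq:plus}\\
-\ln(1-g_t^i)&\ \le\ g_t^i+\tfrac{\gamma^2}4\ \le\ \tfrac\gamma3\,(2\gamma-z_t^i).\label{eq:minus}
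\end{align}
Each of these yields one half of the argument.

\begin{lemma}\label{lem:mistake}
If $\hat y_t\ne y_t$, then $w_t^N\ge1$.
\end{lemma}
\begin{proof}
A weight that reaches $1$ never changes again, so we may assume $w_t^{i-1}<1$ for all $i\le N$. Then $w_t^N=\epsilon\prod_i(1+g_t^i)$. A wrong majority vote has $\sum_iz_t^i\le0$, so \eqref{eq:plus} gives $w_t^N\ge\epsilon\,e^{N\gamma^2/12}\ge1$.
\end{proof}

\begin{lemma}\label{lem:winnings}
With probability at least $1-\delta$,
\[
\sum_{t,i}p_t^ig_t^i\ \le\ \frac\gamma3\sum_{t,i}b_t^i\,(2\gamma-z_t^i)+\ln\frac1\delta .
\]
\end{lemma}
\begin{proof}
Consider the product of positive factors
\[
X=\prod_{t,i}e^{p_t^ig_t^i}\,(1-b_t^ig_t^i),
\]
ordered as the coins are tossed. Just before $b_t^i$ is tossed, $p_t^i$, $g_t^i$ and all earlier factors are determined. The next factor thus has conditional mean $e^{p_t^ig_t^i}(1-p_t^ig_t^i)\le1$. Hence $\E[X]\le1$, and by Markov's inequality $\ln X\le\ln\frac1\delta$ with probability at least $1-\delta$. Finally, $\ln X=\sum_{t,i}p_t^ig_t^i+\sum_{t,i}b_t^i\ln(1-g_t^i)$, and the claim follows from \eqref{eq:minus}.
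\end{proof}

\begin{theorem}\label{thm:upper}
For every $T$, with probability at least $1-(N+1)\delta$, StopBoost makes at most
\[
\epsilon T+\tfrac23\gamma NS+\ln\tfrac1\delta\ =\ \epsilon T+O\!\left(\tfrac S\gamma\ln\tfrac1\epsilon+\ln\tfrac1\delta\right)
\]
mistakes, using $N=\lceil\frac{12}{\gamma^2}\ln\frac1\epsilon\rceil$ copies of the weak learner.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mistake} and the positivity of the weights, and then by telescoping the update,
\[
\sum_{t=1}^T\1\{\hat y_t\ne y_t\}\ \le\ \sum_{t=1}^Tw_t^N\ =\ \epsilon T+\sum_{t,i}p_t^ig_t^i .
\]
With the stated probability, Lemma~\ref{lem:winnings} and all $N$ instances of \eqref{eq:passed} hold together. The last sum is then at most $\frac\gamma3\cdot2NS+\ln\frac1\delta$.
\end{proof}

If the weak learner accepts importance weights, we can pass every example with weight $p_t^i$ instead of sampling. The weighted version of the assumption is \eqref{eq:passed} with $p_t^i$ in place of $b_t^i$. Since $g_t^i\le\frac\gamma3(2\gamma-z_t^i)$, Lemma~\ref{lem:winnings} is then unnecessary and the $\ln\frac1\delta$ term disappears.

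\subsection{Matching Lower Bounds}\label{subsec:lower}

As in \citet{BKL15}, the hard weak learner is a noisy oracle for labels that look random to the booster, and it is useless during an initial phase. One such learner gives both bounds. Let $\X=\{1,2,\dots\}$, and let the admissible sequences be those labeled by a target $f:\X\to\{-1,1\}$ that the booster does not know.

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,\frac14]$, $\delta\in(0,1)$, $S\ge\frac1\gamma\ln\frac1\delta$ and $\epsilon\in(0,\half)$. For each $f$ there is a weak learner $\WL_f$ with edge $\gamma$ and excess loss $S$ such that the following holds. Suppose that a booster using $N$ copies of $\WL_f$ makes at most $\epsilon T+S'$ mistakes with probability greater than $\half$, for every $f$ and $T$. Then
\[
N\ \ge\ \frac1{21\gamma^2}\ln\frac1{4\epsilon(1-\epsilon)}
\qquad\text{and}\qquad
S'\ \ge\ (\half-\epsilon)\left\lfloor\frac S{3\gamma}\right\rfloor .
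\]
\end{theorem}

For $\delta\le\half$ and $\epsilon$ bounded away from $\half$, these bounds read $N=\Omega(\frac1{\gamma^2}\ln\frac1\epsilon)$ and $S'/\epsilon=\Omega(\frac S{\epsilon\gamma})=\Omega(\frac1\epsilon(\frac S\gamma+\frac1{\gamma^2}))$, as Theorem~\ref{thm:main} requires.

The proof uses two standard facts. First, a random variable $m\in[0,1]$ with mean $\mu$ satisfies $\E[e^{\lambda(m-\mu)}]\le e^{\lambda^2/8}$ for all $\lambda$ \citep{Hoeffding63}. Second, a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$ \citep{Ville39}.

\begin{proof}
Put $\theta=\frac32\gamma$ and $T_0=\lfloor\frac S{2\theta}\rfloor=\lfloor\frac S{3\gamma}\rfloor$. If $\x\le T_0$ and $\WL_f$ has not yet been trained on $\x$, it predicts by a fair coin. Otherwise it predicts $f(\x)$ with probability $\half+\theta$. All predictions use fresh randomness.

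We first verify \eqref{eq:weak}. On an admissible training sequence, let $m_k$ indicate a mistake on the $k$-th example, and let $\mu_k$ be its conditional mean. Then $\mu_k=\half-\theta$, except for at most $T_0$ indices where $\mu_k=\half$. With $\lambda=8(\theta-\gamma)$, the first fact shows that $\exp\big(\lambda\sum_{k\le n}(m_k-\mu_k-\theta+\gamma)\big)$ is a supermartingale. By the second, with probability at least $1-\delta$, for all $n$ simultaneously,
\[
\sum_{k\le n}m_k\ \le\ (\half-\gamma)n+\theta T_0+\tfrac1\lambda\ln\tfrac1\delta\ \le\ (\half-\gamma)n+S .
\]

Now draw the values of $f$ independently and uniformly, and present $\x_t=t$. Each label $y_t$ is uniform and independent of all that the booster saw before round $t$. Let $M_T$ count the booster's mistakes in the first $T$ rounds. Averaging over $f$, we still have $\Pr[M_T\le\epsilon T+S']>\half$.

For the excess loss, note that in the first $T_0$ rounds the copies reveal nothing about the label. So $M_{T_0}$ is binomial with parameters $T_0$ and $\half$, and it is at least $T_0/2$ with probability at least $\half$. This forces $T_0/2\le\epsilon T_0+S'$.

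For the number of copies, consider a round $t>T_0$. Let $P_+$ and $P_-$ be the laws of the vector $h\in\{-1,1\}^N$ of weak predictions given $y_t=1$ and $y_t=-1$. Whatever the past, the booster errs with probability at least
\[
q=\half\sum_h\min\{P_+(h),P_-(h)\}\le\half .
\]
Following \citet{LeCam73}, we bound $q$ by the Cauchy--Schwarz inequality:
\[
(1-4\theta^2)^N=\Big(\sum_h\sqrt{P_+(h)P_-(h)}\Big)^2
\le\sum_h\min\{P_+(h),P_-(h)\}\sum_h\max\{P_+(h),P_-(h)\}=4q(1-q).
\]
Every round, including the first $T_0$, has conditional mistake probability at least $q$. The difference between $M_T$ and the sum of these probabilities has mean zero and variance at most $T/4$. By Chebyshev's inequality, $M_T\ge qT-\sqrt T$ with probability at least $\frac34$. Hence $qT-\sqrt T\le\epsilon T+S'$ for all $T$, which gives $q\le\epsilon$. We conclude that
\[
4\epsilon(1-\epsilon)\ \ge\ (1-9\gamma^2)^N\ \ge\ e^{-21\gamma^2N},
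\]
where the last step uses $-\ln(1-u)\le\frac u{1-u}$ with $u=9\gamma^2\le\frac9{16}$.
\end{proof}

The restriction $\gamma\le\frac14$, which \citet{BKL15} also impose in their lower bound, only fixes the constants. For larger $\gamma$ and $S\ge\frac1{1-2\gamma}\ln\frac1\delta$, the same proof with $\theta=\frac\gamma2+\frac14$ gives $4\epsilon(1-\epsilon)\ge(1-4\theta^2)^N$ and $S'\ge(\half-\epsilon)\lfloor\frac S{2\theta}\rfloor$. These bounds have the same orders as long as $\gamma$ is bounded away from $\half$. This completes the proof of Theorem~\ref{thm:main}.

\end{document}
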